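# Decentralized Optimization over Randomly Time-Varying Graphs: When Acceleration Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that minimize an average of smooth strongly convex functions with condition number $\kappa$. They communicate over a random sequence of graphs, each having a Laplacian with condition number at most $\chi$. The number of communication rounds scales as $\sqrt\chi$ on a fixed graph and as $\chi$ on an adversarial sequence. We show that randomness alone beats the second bound. On every reversible Markovian network with mixing time $\tau$ and $n\le(\chi/\tau)^a$ nodes, $O_a\big(\tau(\chi/\tau)^{1-\delta_a}\sqrt\kappa\log(1/\varepsilon)\big)$ rounds suffice in expectation, where $\delta_a=2^{-a}/(100a)$. Edges may be arbitrarily correlated, and any number of them may change in a round. The gain $\delta_a$ is optimal up to the factor $100a$, already for independent graphs of degree four. Both restrictions are needed: there is no gain when $\tau=\chi$, and at most a logarithmic one when $n$ may be as large as $\chi^{O(\log\log\chi)}$.

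## 1 Introduction

We consider the problem

$$\min_x\ f(x)=\frac1n\sum_{v=1}^n f_v(x),\tag{1}$$

where the function $f_v$ is known only to agent $v$. Agents exchange messages in synchronous rounds, along the edges of a graph that may change from round to round. The cost of an algorithm is the number of rounds it needs to reach accuracy $\varepsilon$. This cost is usually expressed through the condition number $\kappa$ of the functions and the condition number $\chi$ of the graphs.

**Related work.** On a fixed graph the optimal cost is $\Theta(\sqrt{\chi\kappa}\log(1/\varepsilon))$ [2, 3]. On arbitrarily changing graphs it is $\Theta(\chi\sqrt\kappa\log(1/\varepsilon))$ [4, 5]. Improving the linear dependence on $\chi$ is called acceleration.

Metelev, Beznosikov, Rogozin, Gasnikov and Proskurnikov [1], strengthening [6], showed that an adversary can prevent acceleration by changing two edges per round. They asked whether acceleration is possible on average when the changes are random. For Markovian networks with mixing time $\tau$ they gave a method with network factor $\tilde O(\tau[\sqrt{\bar\chi}+\rho^2/\lambda^2])$. Here $\bar\chi$ and $\lambda$ are the condition number and spectral gap of the mean gossip matrix, and $\rho$ bounds the deviation from that mean. When the deviation is as large as the matrix itself, this factor is of order $\tau\bar\chi^2$.

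Other accelerated methods need further structure: a persistent connected subgraph [6], small drift or long static intervals [7], or edges activated by independent clocks [8]. General bounds on flooding in Markovian graphs use vertex expansion [9] or limited dependence between edges [10]. The first kind gives $O(\chi\log n)$ in our setting. Flooding under random perturbations of an adversarial sequence is studied in [11]. We know of no earlier bound sublinear in $\chi$ that holds for general i.i.d. sequences of graphs with condition number $\chi$.

**Our contribution.** We answer the question of [1] in the class of first-order decentralized algorithms used there, which does not limit message length.

First, we prove that acceleration is possible on every reversible Markovian network whose size is polynomial in $\chi$ and whose mixing time is polynomially smaller than $\chi$ (Theorem 1 and Corollary 1). This is the main result. It requires nothing else about the law of the graphs.

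Second, we show that both conditions are needed and that the gain is nearly optimal (Theorem 2). For i.i.d. networks with at most $\chi^a$ nodes, the best exponent $\alpha(a)$ of $\chi$ satisfies

$$\frac{2^{-a}}{100a}\le 1-\alpha(a)\le 2^{-a}.$$

Thus the exponent depends on the number of nodes, unlike in the static and adversarial cases.

## 2 Preliminaries

### 2.1 Smoothness and strong convexity

Each $f_v$ is defined on a Hilbert space, has an $L$-Lipschitz gradient and is $\mu$-strongly convex. We put $\kappa=L/\mu$ and denote the solution of (1) by $x^*$. All agents start from $x^0=0$. A point $x$ is *$\varepsilon$-accurate* if $\|x-x^*\|^2\le\varepsilon\|x^*\|^2$, where $0<\varepsilon\le1/e$.

### 2.2 Laplacians

Let $V$ be the set of $n\ge2$ nodes. The Laplacian $W$ of a connected graph with edge weights $w_{uv}\ge0$ is the symmetric matrix with

$$z^\top Wz=\sum_{\{u,v\}}w_{uv}(z_u-z_v)^2 .$$

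Its condition number is $\lambda_{\max}/\lambda_2$, where $\lambda_2$ is the second smallest eigenvalue. Write $\operatorname{Var}(z)=\min_c\sum_v(z_v-c)^2$. Then $\lambda_2$ is the largest constant for which $z^\top Wz\ge\lambda_2\operatorname{Var}(z)$ holds for all $z$.

### 2.3 Journeys and flooding

A *journey* in a sequence of graphs $G_1,G_2,\dots$ is a walk that, in each round $t$, stays in place or crosses one edge of $G_t$. In directed graphs it must respect the direction of arcs. The *flooding time* is the least $t$ such that every ordered pair of nodes is joined by a journey in rounds $1,\dots,t$.

The symbols $C_a$, $c_a$, $O_a$, $\Omega_a$ and $\Theta_a$ refer to positive constants that depend only on $a$.

## 3 Upper bounds

### 3.1 Flooding in networks with Markovian changes

**Assumption 1.** Every graph that can occur has a weighted Laplacian with condition number at most $\chi$.

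**Assumption 2.** The graph $G_t$ is a function of the state of a finite stationary Markov chain. From any state, the law of the chain after $s$ steps is within $4^{-\lfloor s/\tau\rfloor}$ of the stationary law in total variation. Here $\tau$ is a positive integer.

**Assumption 3.** For every $s$, the sequences $(G_1,\dots,G_s)$ and $(G_s,\dots,G_1)$ have the same law.

Reversible chains satisfy Assumption 3. An i.i.d. sequence satisfies Assumptions 2 and 3 with $\tau=1$.

**Theorem 1.** *Let $a\ge1$ be an integer, let $\delta_a=2^{-a}/(100a)$, and let Assumptions 1 and 2 hold. From any state of the chain, the expected flooding time is at most $\Phi$, where*

1. *$\Phi=C_a\,\tau(\chi/\tau)^{1-\delta_a}$, if Assumption 3 holds and $n\le(\chi/\tau)^a$;*
2. *$\Phi=C_a\,\tau\chi^{1-\delta_a}$, if $n\le\chi^a$.*

The proof is in Section 3.3.

### 3.2 Decentralized optimization with flooding

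**Algorithm 1.** Every node runs its own copy of Nesterov's accelerated gradient method on $f$, restarted every $\Theta(\sqrt\kappa)$ iterations. In each iteration, node $v$ does the following.

1. It computes $\nabla f_v$ at the current query point and labels the result with $v$ and the iteration number.
2. In every round, it sends its neighbours all labelled gradients that it holds.
3. Once it holds all $n$ gradients of the current iteration, it averages them and takes the next step.

The algorithm does not use $\chi$, $\tau$ or the law of the graphs.

**Corollary 1.** *In either case of Theorem 1, every node obtains an $\varepsilon$-accurate point after $O(\sqrt\kappa\log(1/\varepsilon))$ local gradient computations and an expected number $O(\Phi\sqrt\kappa\log(1/\varepsilon))$ of rounds.*

*Proof.* All nodes compute the same iterates. After $j$ steps from a point $x$, Nesterov's method has function error $O(L\|x-x^*\|^2/j^2)$ [12]. By strong convexity, $O(\sqrt\kappa)$ steps halve the squared distance to $x^*$. Once all nodes have begun an iteration, they all finish it within one flooding time. Apply Theorem 1 at the end of each successive flooding. ∎

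In particular, if Assumptions 1–3 hold with $n\le\chi^b$ and $\tau\le\chi^c$ for constants $b$ and $c<1$, then the exponent of $\chi$ is strictly below one.

### 3.3 Proof of Theorem 1

We will replace blocks of rounds by independent doubly stochastic matrices. So let $M$ be a random doubly stochastic matrix indexed by $V$, taking finitely many values. Assume that $M$ and $M^\top$ have the same law, and that every realization satisfies

$$\frac12\sum_{x,v}M_{xv}(z_x-z_v)^2\ge\frac1\gamma\operatorname{Var}(z)\qquad\text{for all }z.\tag{2}$$

We say that $M$ has the arc $x\to v$ if $x\ne v$ and $M_{xv}>0$. Let $M_1,M_2,\dots$ be independent copies of $M$.

**Proposition 1.** *If $n\le\gamma^a$, then with probability at least $7/8$ the flooding time of $M_1,M_2,\dots$ is at most $C_a\gamma^{1-2^{-a}/(90a)}$.*

The idea is to measure distance by expected travel time. The spectral gap forces long arcs to leave every ball that is not too large (Lemma 2). A given destination rarely receives such an arc (Lemma 1). Distant balls cannot share their destinations widely, since otherwise they would be close (Lemmas 3 and 4). Hence balls of radius about $\sqrt{\gamma r}$ give rise to balls of radius $r$ with almost $\gamma$ times fewer nodes. This can happen only about $a$ times.

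Every realization of $M$ is strongly connected, so the flooding time is at most $n-1$. We may therefore assume that $\gamma$ is large in terms of $a$.

Let $T(u,v)$ be the earliest arrival time at $v$ of a journey from $u$. Put

$$d(u,v)=\mathbb E\,T(u,v),\qquad B(u,r)=\{v:d(u,v)\le r\},\qquad \ell=\lceil2\log_2n\rceil+3 .$$

**Lemma 1.** *Let $o\in V$ and $r\ge1$.*

*(a) The function $d$ is a metric. If $\mathbb P(T(u,v)\le t)\ge p$ for an integer $t$, then $d(u,v)\le t/p$.*

*(b) With probability at least $7/8$, a given stretch of $\lfloor3r\ell\rfloor$ rounds contains a journey from $u$ to $v$ for every pair with $d(u,v)\le r$. We then call the stretch $r$-complete.*

*(c) For every $v$, we have $\mathbb E\max_{x:\,x\to v}\big(d(v,o)-d(x,o)\big)_+\le1$. An empty maximum is zero.*

*(d) Let $C\subseteq V$ have diameter at most $r$, and let $y\ge8r\ell$. The probability that $M$ has an arc $v\to x$ with $v\in C$ and $d(x,o)\le d(v,o)-y$ is at most $2/y$. The same holds for arcs $x\to v$.*

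*Proof.* (a) Reversing the order of the matrices and transposing them preserves their law, so $d$ is symmetric. The triangle inequality follows by restarting at the stopping time $T(u,v)$. The last claim follows from independent trials of length $t$.

(b) The stretch contains $\ell$ disjoint trials of length $\lceil2r\rceil$. By Markov's inequality, each fails for a given pair with probability at most $1/2$. Finally, $n^22^{-\ell}\le1/8$.

(c) Conditioning on the first round gives

$$d(v,o)\le1+\mathbb E\min\{d(x,o):x=v\text{ or }v\to x\}.$$

This is the claim for outgoing arcs. Transposition gives it for incoming arcs.

(d) Let the probability be $p>0$, and let $v^*$ maximize $d(\cdot,o)$ on $C$. Starting from $v^*$, wait until all of $C$ is reached. By (b), this takes at most $4r\ell\le y/2$ rounds on average. Then wait for an arc of the stated kind, and continue from its head. This gives

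$$d(v^*,o)\le y/2+1/p+d(v^*,o)-y,$$

so $p\le2/y$. Transposition gives the second claim. ∎

The next lemma uses the standard ball-growing argument [13].

**Lemma 2.** *Let $1\le y\le\gamma$, $\rho\ge12\sqrt{\gamma y}$ and $|B(u,\ell\rho)|\le n/2$. Define*

$$w_u(v)=\sum\big\{M_{xv}:\ x\in B(u,\ell\rho),\ d(v,u)\ge d(x,u)+y\big\}.$$

*Then $\sum_vw_u(v)\ge|B(u,\rho)|/(4\gamma)$ with probability at least $1/4$.*

*Proof.* Since $2^{\ell-1}>n$, there is $1\le j<\ell$ with $|B(u,(j+1)\rho)|\le2b$, where $b=|B(u,j\rho)|$. Put $h=d(\cdot,u)$. Let $z$ equal $1$ where $h\le j\rho$, equal $0$ where $h\ge(j+\frac12)\rho$, and be affine in $h$ in between. At most $n/2$ entries of $z$ are nonzero, so $\operatorname{Var}(z)\ge\frac12\|z\|^2\ge b/2$. Set

$$\mathcal E(M)=\sum_{h(x)<h(v)}M_{xv}(z_x-z_v)^2 .$$

By (2), $\mathcal E(M)+\mathcal E(M^\top)\ge b/\gamma$. Hence $\mathcal E(M)\ge b/(2\gamma)$ with probability at least $1/2$.

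Call a term of this sum short if $h(v)-h(x)<y$. Since $y\le\rho/2$, a nonzero short term has $v\in B(u,(j+1)\rho)$. The columns of $M$ sum to one, so the short terms total at most

$$\frac{4y}{\rho^2}\sum_{v\in B(u,(j+1)\rho)}\ \max_{x\to v}\big(h(v)-h(x)\big)_+ .$$

By Lemma 1(c), this has mean at most $8yb/\rho^2\le b/(18\gamma)$. It therefore exceeds $b/(4\gamma)$ with probability less than $1/4$.

So with probability at least $1/4$ the other terms total at least $b/(4\gamma)$. Their total is at most $\sum_vw_u(v)$, and $b\ge|B(u,\rho)|$. ∎

Call a random nonnegative $N\times N$ matrix $F$ a *$c$-transfer* if its diagonal is zero, its row and column sums are at most one, $\mathbb EF$ is symmetric, and $\mathbb E\sum_{u,u'}F_{uu'}\ge cN$. From now on,

$$\eta=\frac1{40a},\qquad t=\lceil\gamma^{1-\eta}\rceil,\qquad g=\gamma^{1+4\eta}.$$

The following lemma is the key step. Sources send mass to hubs, and a hub may be active only once in $g$ rounds. Nevertheless, $2t\ll g$ rounds suffice to connect the sources through shared hubs.

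**Lemma 3.** *Consider $N$ sources $u$, at most $\gamma^a$ hubs $C$, and a random variable $\omega$ with finite range and law $P$. Let $\nu_u(C,\omega)\ge0$ satisfy $\sum_C\nu_u(C,\omega)\le1$. Put $\bar\nu_u(C)=\mathbb E\,\nu_u(C,\omega)$ and $\bar\nu(C)=\sum_u\bar\nu_u(C)$. Assume that all $\bar\nu(C)$ are positive and that*

- *(H1) $Z:=\sum_C\bar\nu(C)\ge N/10$;*
- *(H2) $\varphi(C,\omega):=\sum_u\nu_u(C,\omega)/\bar\nu(C)\le g$ for all $C$ and $\omega$;*
- *(H3) $\sum_C\max_u\bar\nu_u(C)\le N/\log\gamma$.*

*Let $\omega_1,\dots,\omega_t,\omega_1',\dots,\omega_t'$ be independent copies of $\omega$. If $\gamma$ is large in terms of $a$, there is a $c_a$-transfer $F$, depending only on these copies, with the following property. If $F_{uu'}>0$, then $\nu_u(C,\omega_i)\,\nu_{u'}(C,\omega'_j)>0$ for some $C,i,j$.*

*Proof.* Note that $\mathbb E\,\varphi(C,\omega)=1$. Define

$$H_u=\Big\{\omega:\ \sum_C\bar\nu_u(C)\varphi(C,\omega)>t\Big\}.$$

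By Markov's inequality, $P(H_u)\le1/t$.

Consider the probability law $Q(u,\omega,C)=P(\omega)\nu_u(C,\omega)/Z$. Its hub marginal is $\pi(C)=\bar\nu(C)/Z$, and

$$Q(\omega\mid C)=P(\omega)\varphi(C,\omega),\qquad Q(u,\omega)\le P(\omega)/Z.\tag{3}$$

In Steps 1 and 2, we draw $C$ from $\pi$ and then draw pairs $(u_i,\xi_i)$ independently from $Q(\cdot,\cdot\mid C)$.

*Step 1: long chains are unlikely.* Put $k=2a$, $\theta=\gamma^{-1/20}$ and $\Gamma=(g/t)^k/\theta$. Let $\mathcal A$ be the event that $\xi_i\in H_{u_j}$ for all $1\le i<j\le k+1$. We claim that

$$\mathbb P(\mathcal A)\le(11k+1)\theta.\tag{4}$$

Define

$$p_j=\sum_{C'}\pi(C')\prod_{i\le j}\varphi(C',\xi_i),$$

so that $p_0=1$. We discard three kinds of events.

First, $\pi(C)<\theta\gamma^{-a}$. This has probability at most $\theta$.

Second, for a given $i\le k$, both $\xi_i\in H_{u_{k+1}}$ and $\varphi(C,\xi_i)<\theta t$. Conditioning on $(C,u_{k+1})$ and using (3), this has probability at most $\theta t\cdot t^{-1}=\theta$.

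Third, for a given $j\le k$, both $\xi_1,\dots,\xi_{j-1}\in H_{u_j}$ and $p_j>\Gamma p_{j-1}$. By (H2) and (3), the joint mass function of $(u_j,\xi_1,\dots,\xi_j)$ is at most

$$g^{j-1}Z^{-1}\prod_{i\le j}P(\xi_i).$$

For each value of $u_j$, the first condition has product measure at most $t^{-(j-1)}$. For fixed $\xi_1,\dots,\xi_{j-1}$, the $P$-average of $p_j$ over $\xi_j$ equals $p_{j-1}$. So the second condition has $P$-measure at most $1/\Gamma$. The event therefore has probability at most $(N/Z)(g/t)^{j-1}/\Gamma\le10\theta$.

If $\mathcal A$ occurs and none of the discarded events does, then

$$\theta\gamma^{-a}(\theta t)^k\le\pi(C)\prod_{i\le k}\varphi(C,\xi_i)\le p_k\le\Gamma^k .$$

Since $(g/t)^k\le\gamma^{10a\eta}=\gamma^{1/4}$, this gives $t\le\gamma^{1/2}\gamma^{1/4}\theta^{-3}=\gamma^{9/10}$. But $t\ge\gamma^{39/40}$. This proves (4).

*Step 2: free pairs are likely.* Call $\{i,j\}$ free if $\xi_i\notin H_{u_j}$ and $\xi_j\notin H_{u_i}$. Draw $2^k$ samples. If no pair is free, orient each pair as $i\to j$ so that $\xi_i\in H_{u_j}$.

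Every tournament on $2^k$ vertices contains a transitive subtournament on $k+1$ vertices [14]. By exchangeability and (4), the probability that no pair is free is thus at most $2^{k(k+1)}\mathbb P(\mathcal A)\le1/2$. Hence $\{1,2\}$ is free with probability at least $4^{-k}$. Moreover, (H1) and (H3) give

$$\mathbb P(u_1=u_2)=\sum_{C,u}\frac{\bar\nu_u(C)^2}{Z\,\bar\nu(C)}\le\frac{10}{\log\gamma}.$$

Therefore $\sigma:=\mathbb P(\{1,2\}\text{ is free and }u_1\ne u_2)\ge4^{-k}/2$.

*Step 3: construction of $F$.* Define

$$K_{uu'}(\omega,\omega')=\mathbf 1[u\ne u',\ \omega'\notin H_u,\ \omega\notin H_{u'}]\sum_C\frac{\nu_u(C,\omega)\,\nu_{u'}(C,\omega')}{\bar\nu(C)},$$

and let $F^0=t^{-2}\sum_{i,j}K(\omega_i,\omega_j')$. The expected sum of the entries of $F^0$ is $Z\sigma\ge N\sigma/10$.

The sum of row $u$ of $K(\omega,\omega')$ is at most

$$\mathbf 1[\omega'\notin H_u]\sum_C\nu_u(C,\omega)\varphi(C,\omega').$$

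This quantity is at most $g$. Its mean over $\omega'$ is at most $1$, and its mean over $\omega$ is at most $t$.

Let $S$ be a row sum of $F^0$. Expand $S^2$ and group the terms by whether they share no index, only $i$, only $j$, or both. This gives

$$\mathbb ES^2\le1+\frac1t+\frac tt+\frac g{t^2}\le4 .$$

The same bound holds for column sums.

Set to zero every row and column of $F^0$ whose sum exceeds $b=160/\sigma$. The expected loss is at most $8N/b=N\sigma/20$. Divide the result by $b$ and call it $F$. Exchanging the two samples transposes $F$, so $\mathbb EF$ is symmetric. Thus $F$ is a $(\sigma^2/3200)$-transfer with the required support. ∎

The next proof extracts an expander by maximizing a density, as in [15].

**Lemma 4.** *Let $F_1,F_2,\dots$ be independent copies of a $c$-transfer on $N$ points, and regard positive entries as arcs. There are points $u\ne u'$ such that, with probability at least $1/4$, a journey leads from $u$ to $u'$ within $\lceil4\log_2^2(2N)/c\rceil$ steps.*

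*Proof.* Let $\bar F(S,S')$ be the sum of the entries of $\mathbb EF$ over $S\times S'$. Choose a nonempty set $U$ maximizing

$$\psi=\frac{\bar F(U,U)}{|U|\log_2(2|U|)}.$$

Then $\psi\ge c/\log_2(2N)$, and $|U|\ge2$ because the diagonal is zero. Let $S\subset U$ with $0<|S|\le|U|/2$. Maximality, applied to $S$ and to $U\setminus S$, gives $2\bar F(S,U\setminus S)\ge\psi|S|$.

Fix $u\in U$, and let $S_j$ be the set reached from $u$ in $j$ steps inside $U$. Let $X$ be the sum of the entries of $F_{j+1}$ over $S_j\times(U\setminus S_j)$. The bounds on row and column sums give $X\le|S_j|$ and $|S_{j+1}|\ge|S_j|+X$.

Since $\log_2(1+x)\ge x$ on $[0,1]$, the quantity $\log_2|S_j|$ has drift at least $\psi/2$ while $|S_j|\le|U|/2$. So the expected time until $|S_j|>|U|/2$ is at most $2\log_2N/\psi$. With probability at least $1/2$, at least half of $U\setminus\{u\}$ is then reached within the stated time. Averaging over $u'$ finishes the proof. ∎

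**Proof of Proposition 1.** Below, $o(1)$ tends to zero as $\gamma\to\infty$ with $a$ fixed.

*Step 1: scales.* Put

$$m=a+1,\qquad \eta_i=2^{i-m}\eta,\qquad J=\lceil2am/\eta\rceil,\qquad \Lambda=(\log\gamma)^5 .$$

Define radii and sizes by

$$R_m=\gamma^{1-\eta},\qquad R_i=12\Lambda^J\sqrt{\gamma\Lambda R_{i+1}}\quad(0\le i<m),\qquad s_i=n\gamma^{-i(1-8\eta)}.$$

Then $R_i=\gamma^{1-\eta_i+o(1)}$. Also $s_m<1$, because $m(1-8\eta)>a$. Let $\Delta=\Lambda R_0$.

If some ball of radius $R_0$ has more than $n/2$ nodes, let $o$ be its centre. Otherwise choose $o$ arbitrarily. Put $V_j=\{v:d(v,o)>j\Delta\}$. In both cases, $|B(u,R_0)|\le n/2$ for all $u\in V_1$.

We claim that $V_{1+(m+1)\ell}$ is empty. This bounds the diameter by $\gamma^{1-\eta_0+o(1)}$, where $\eta_0=2^{-a}/(80a)$. The proposition then follows from Lemma 1(b).

Suppose the claim is false. Since $2^\ell>n$, there is $j_0\ge m+2$ with $0<|V_{j_0-m-1}|\le2|V_{j_0}|$. Put

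$$U_i=V_{j_0-i},\qquad n'=|U_{m+1}|,\qquad A_i=\{v\in U_i:|B(v,R_i)|\le s_i\}.$$

Then $A_0=U_0$ has at least $n'/2$ nodes, while $A_m$ is empty. We reach a contradiction by proving

$$|A_{i+1}|\ge|A_i|\,\gamma^{-\eta_{i+1}-\eta/m}\qquad(0\le i<m).\tag{5}$$

Let $i$ be the first index for which (5) fails. The earlier inequalities give $|A_i|\ge\frac12n'\gamma^{-3\eta}$. Write

$$r=R_{i+1},\qquad y=\Lambda r,\qquad \rho_0=12\sqrt{\gamma y},$$

so that $R_i=\Lambda^J\rho_0$.

*Step 2: sources.* Every $u\in A_i$ has a radius $\rho=\Lambda^j\rho_0$, with $0\le j<J$, such that $|B(u,\Lambda\rho)|\le n^{1/J}|B(u,\rho)|$. At least $|A_i|/(J\ell)$ of these nodes share the same $\rho$ and the same power of two $s$ with $s\le|B(u,\rho)|<2s$.

Among them choose a maximal set with pairwise distances greater than $\Lambda\rho$. Call its $N$ elements *sources*. Their balls of radius $\Lambda\rho$ cover the selected nodes, so $|A_i|\le2J\ell n^{1/J}Ns$. Hence

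$$Ns\ge|A_i|\,\gamma^{-\eta/(2m)-o(1)},\qquad \frac{n'}{Ns}\le\gamma^{7\eta/2},\qquad s\le s_i.\tag{6}$$

Lemma 2 applies to each source $u$. An arc from $B(u,\ell\rho)$ to a node outside $U_{i+1}$ decreases $d(\cdot,o)$ by at least $\Delta/2$. By Lemma 1(d), such an arc exists with probability at most $4/\Delta\le1/20$.

Thus, with probability at least $1/5$, the function $w_u$ is supported in $U_{i+1}$ and has total mass at least $s/(4\gamma)$. On this event let $\nu_u$ be $w_u$ normalized to total mass one. Otherwise put $\nu_u=0$. The balls $B(u,\ell\rho)$ are disjoint, so $\sum_uw_u(v)\le1$. Consequently,

$$\sum_u\nu_u(v)\le4\gamma/s\qquad\text{for every }v.\tag{7}$$

*Step 3: hubs.* We partition $U_{i+1}$ into hubs. Each node of $A_{i+1}$ is a hub by itself.

In $U_{i+1}\setminus A_{i+1}$, choose a maximal set with pairwise distances greater than $2r$. Group the nodes of $U_{i+1}\setminus A_{i+1}$ by their nearest chosen point. These groups are the other hubs, and they have diameter at most $4r$. The balls of radius $r$ around the chosen points are disjoint, lie in $U_{m+1}$, and have more than $s_{i+1}$ nodes each. So there are at most $n'/s_{i+1}$ groups.

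We apply Lemma 3 with $\omega=M$ and $\nu_u(C,\omega)=\sum_{v\in C}\nu_u(v)$. First delete the hubs with $\bar\nu(C)<N|C|/(10n')$. This removes mass at most $N/10$ from a total of at least $N/5$, so (H1) holds.

For the remaining hubs, (6) and (7) give

$$\varphi(C,\omega)\le\frac{40\gamma n'}{Ns}\le g,$$

which is (H2).

By Lemma 1(d), with $u$ in the role of $o$, we have $\mathbb P(\nu_u(C,\omega)>0)\le2/y$ for every source and hub. So $\bar\nu_u(C)\le2/y$ for a group. By (7), $\bar\nu_u(C)\le8\gamma/(sy)$ for a single node. Therefore

$$\frac1N\sum_C\max_u\bar\nu_u(C)\le\frac{2n'}{Ns_{i+1}y}+\frac{8\gamma|A_{i+1}|}{Nsy}.$$

By (6) and $y\ge\gamma^{1-\eta}$, the first term is at most $2\gamma^{-7\eta/2}$. By (6) and the failure of (5), the second is at most $\gamma^{-\eta/(2m)+o(1)}$. Thus (H3) holds.

*Step 4: two sources are close.* Divide time into epochs of five consecutive stretches. The first, third and fifth have $\lfloor3\ell^2\rho\rfloor$ rounds each. The second and fourth have $t\le\rho$ rounds each.

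Let $\omega_1,\dots,\omega_t$ be the matrices of the second stretch. Let $\omega'_1,\dots,\omega'_t$ be the transposes of the matrices of the fourth. Form $F$ as in Lemma 3, and replace it by zero unless the other three stretches are all $\ell\rho$-complete. That event is independent of $F$ and has probability at least $5/8$. So the result is still a $c_a$-transfer, with a smaller constant.

If $F_{uu'}>0$, the epoch contains a journey from $u$ to $u'$, built as follows.

1. Go from $u$ to the required node of $B(u,\ell\rho)$.
2. Follow an arc into the shared hub.
3. Move within the hub, whose diameter is at most $4r\le\ell\rho$.
4. Follow an arc into $B(u',\ell\rho)$.
5. Go to $u'$.

An epoch has at most $11\ell^2\rho$ rounds. By Lemma 4 and Lemma 1(a), two distinct sources are at distance $O_a(\ell^4\rho)$. Since $\ell=O_a(\log\gamma)$, this is less than $\Lambda\rho$, contrary to the choice of sources. This proves (5) and the proposition. ∎

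**Proof of Theorem 1.** For each possible graph fix a Laplacian as in Assumption 1, scaled so that $\lambda_{\max}=1$. Let $W_s$ be the Laplacian of $G_s$. Then $I-W_s$ is symmetric and doubly stochastic. On vectors with zero sum its norm is at most $1-1/\chi$.

In case 1 we have $\tau<\chi$. Take blocks of $\tau$ rounds, and let

$$M=(I-W_1)\cdots(I-W_\tau)$$

under the stationary law. By Assumption 3, $M$ and $M^\top$ have the same law. The left side of (2) equals $z^\top(I-M)z$, and $1-(1-1/\chi)^\tau\ge\tau/(2\chi)$. So (2) holds with $\gamma=2\chi/\tau$.

In case 2 take blocks of one round, with $M=I-W_1$ and $\gamma=\chi$. In both cases, each arc of $M$ corresponds to a journey within the block.

Let $K$ be the bound of Proposition 1, rounded up. Take $K$ blocks, each preceded by a gap of $\tau\lceil\log_4(8K)\rceil$ rounds. Given the history before its gap, each block is within $1/(8K)$ of its stationary law. So the blocks can be coupled with independent ones, with failure probability at most $1/8$.

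From any state, flooding therefore ends within $O(\tau K\log(2K))$ rounds with probability at least $3/4$. Repeating the trial gives the same bound in expectation. The logarithm is absorbed by replacing $90a$ with $100a$. ∎

## 4 Lower bounds

### 4.1 First-order decentralized algorithms

We use the model of [1, 2, 4]. Each node has a memory, which is a linear space of vectors and is initially $\{0\}$. In a local step, node $v$ may add $\nabla f_v(x)$ and $\nabla f_v^*(x)$ for any $x$ in its memory, where $f_v^*$ is the Fenchel conjugate. In a communication round, it may add the memories of its current neighbours. Algorithm 1 belongs to this class.

Let $N_\varepsilon$ be the number of rounds before some memory contains an $\varepsilon$-accurate point. The bounds below hold even if the algorithm knows the whole graph sequence in advance.

### 4.2 Overview of main result

**Theorem 2.** *Let $\kappa\ge100$, and let $\chi$ be sufficiently large (in terms of $a$, in case 1). In each case below there are a network satisfying Assumptions 1–3 and functions $f_v$ such that every first-order decentralized algorithm has*

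$$\mathbb EN_\varepsilon=\Omega\big(D\sqrt\kappa\log(1/\varepsilon)\big).$$

1. *The graphs are i.i.d., $n\le\chi^a$ for a given integer $a\ge1$, and $D=\Omega_a(\chi^{1-2^{-a}}/\log\chi)$.*
2. *The graphs are i.i.d., $n\le\chi^{O(\log\log\chi)}$, and $D=\Omega(\chi/\log\chi)$.*
3. *We have $n\le\chi$, $\tau\le\chi$ and $D=\Omega(\chi)$.*

*All Laplacians are unweighted. In cases 1 and 2 the maximum degree is four.*

Let $\alpha(a)$ be the infimum of all $\alpha$ such that $O(\chi^\alpha\sqrt\kappa\log(1/\varepsilon))$ expected rounds suffice on all i.i.d. networks with $n\le\chi^a$ that satisfy Assumption 1. Corollary 1 and Theorem 2 give the following.

**Corollary 2.** *For every integer $a\ge1$, we have $2^{-a}/(100a)\le1-\alpha(a)\le2^{-a}$.*

The construction mirrors the upper bound. From a network that delays information by $D$ rounds, we build one that delays it by about $\sqrt{\chi D}$ rounds.

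### 4.3 Auxiliary lemmas

The first lemma is the usual splitting of Nesterov's hard function [2, 12].

**Lemma 5.** *Let $A$ and $B$ be disjoint sets of $n/3$ nodes. Suppose that, given any past, with probability at least $1/2$ the next $D-1$ rounds contain no journey from $A$ to $B$. Suppose the same for journeys from $B$ to $A$. Then, for $\kappa\ge100$, there are functions $f_v$ with $\mathbb EN_\varepsilon=\Omega(D\sqrt\kappa\log(1/\varepsilon))$.*

*Proof.* On $\ell_2$, let

$$f_v(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\cdot\begin{cases}(x_1-1)^2+\sum_{j\ge1}(x_{2j}-x_{2j+1})^2,&v\in A,\\ \sum_{j\ge1}(x_{2j-1}-x_{2j})^2,&v\in B,\\ 0,&\text{otherwise.}\end{cases}$$

These functions are $L$-smooth and $\mu$-strongly convex. The solution is $x_j^*=e^{-\beta j}$, where $2\cosh\beta=2+6/(\kappa-1)$. In particular $\beta\le\sqrt{6/(\kappa-1)}$.

A point supported on the first $j$ coordinates has relative squared error at least $e^{-2\beta j}$. So accuracy $\varepsilon$ requires a nonzero coordinate with index $j\ge\log(1/\varepsilon)/(2\beta)\ge2$.

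Both oracles respect the block structure of $f_v$. Thus new odd coordinates arise only in $A$, and new even coordinates only in $B$. Each new coordinate after the first requires its predecessor to have travelled from the other set. Reaching coordinate $j$ therefore takes $j-1$ successive crossings. Timing each crossing from the earliest possible completion of the previous one, each takes at least $D/2$ rounds on average. ∎

The second lemma removes weights by replacing nodes with expanders, as in [16]. We use the following fact [17]: for some absolute $c_0>0$ and every even $N\ge4$, there is a cubic graph on $N$ nodes with $\lambda_2\ge c_0$.

**Lemma 6.** *Consider weighted graphs on $V$ with weighted degrees at most $1$, $\lambda_2\ge1/\gamma$, and all edge weights at least $1/Z$, where $Z\ge2$ is an integer and $\gamma\ge1$. Each can be replaced by an unweighted graph on $V\times\{1,\dots,2Z\}$ with maximum degree four and condition number $O(\gamma)$. Journeys in the new graphs project to journeys in the old ones.*

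*Proof.* Replace each node by a cubic expander on $2Z$ nodes, called its cloud. Replace an edge of weight $w$ by $\lceil wZ\rceil\le2wZ$ edges between the two clouds. The degree bound lets us choose all these edges disjoint. Then $\lambda_{\max}\le8$, and the claim about journeys is clear.

For a vector $z$, let $\mathcal E$ be the value of the new quadratic form. Let $\bar z_v$ be the cloud means, and let $I$ be the sum of the squared deviations from them. Then $I\le\mathcal E/c_0$ and

$$Z\sum_{\{u,v\}}w_{uv}(\bar z_u-\bar z_v)^2\le3(\mathcal E+I).$$

Hence $\operatorname{Var}(z)=I+2Z\operatorname{Var}(\bar z)\le I+6\gamma(\mathcal E+I)=O(\gamma)\,\mathcal E$. ∎

### 4.4 Counterexample graph sequence

Fix an integer $q\ge2$ and a time horizon $H$. Consider an i.i.d. sequence of weighted graphs on $V$, with disjoint sets $A$ and $B$ of size $|V|/3$. Call it a *$(D,\gamma,p)$-barrier* if:

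- every realization has weighted degrees at most $1$ and $\lambda_2\ge1/\gamma$;
- with probability at least $1-p$, the first $H$ rounds contain no journey from $A$ to $B$ of duration less than $D$.

For example, a fixed path on $3D$ nodes with weights $1/2$ is a $(D,5D^2,0)$-barrier, with $A$ and $B$ its end thirds.

**Lemma 7.** *Let $E$ and $k$ be positive integers. From a $(qE,\gamma,p)$-barrier on $V$ one can build a*

$$\big(qkE,\ \ 8\gamma+5016\,q^2k^2E,\ \ p+88\,kEH2^{-q}\big)\text{-barrier}$$

*on $66qkE|V|$ nodes.*

*Proof.* Put $D=qE$ and $K=22E$. Arrange $3kq$ *stations* in a row, and divide them into $3k$ consecutive *blocks* of $q$ stations. Each station holds $K$ copies of $V$.

In each round, draw one graph of the given barrier. Independently, choose one *active* copy at each station, uniformly at random. The new graph has three kinds of edges.

- **Internal edges.** Every copy carries the drawn graph, with its weights halved.
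- **Highway edges.** The $A$-parts of the active copies at consecutive stations are joined by a perfect matching of weight $1/8$.
- **Feeder edges.** In each block, the $A$-part of the active copy at the last station is joined to the $B$-part of each of the block's $qK$ copies. Each of these connections is a perfect matching of weight $1/(4qK)$.

Weighted degrees are at most $\frac12+\frac14+\frac14=1$. The two new distinguished sets are the first $k$ blocks and the last $k$ blocks.

*Spectral gap.* For a vector $z$, let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be the contributions of internal, highway and feeder edges to the quadratic form. Let $b_X$ be the mean of $z$ on the $B$-part of copy $X$. Let $y_i$ be its mean on the $A$-part of the active copy at station $i$. Let $i(X)$ be the last station of the block containing $X$.

Since $|B|=|V|/3$, the sum of $(z_v-b_X)^2$ over $X$ is at most $4\operatorname{Var}(z|_X)$. Therefore

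$$\sum_X\sum_{v\in X}(z_v-b_X)^2\le8\gamma\,\mathcal E_1.$$

Jensen's inequality on each matching gives

$$|V|\sum_X(b_X-y_{i(X)})^2\le12qK\,\mathcal E_3,\qquad |V|\sum_i(y_i-y_{i+1})^2\le24\,\mathcal E_2 .$$

There are $3kq$ stations and $3kqK$ copies, so the last inequality implies

$$|V|\sum_X(y_{i(X)}-y_1)^2\le216k^2q^2K\,\mathcal E_2 .$$

The triangle and Cauchy–Schwarz inequalities now yield

$$\operatorname{Var}(z)\le(8\gamma+228k^2q^2K)(\mathcal E_1+\mathcal E_2+\mathcal E_3).$$

*Delay.* The *exits* of a block are the nodes of its $B$-parts and of the $A$-parts at its last station. Both ends of a feeder edge are exits. A journey can pass to the next block only from an exit.

Suppose a journey crosses the $k$ middle blocks in fewer than $kD$ rounds, within the horizon. For each middle block, take the segment that ends at the first visit to an exit of that block and starts at the last entry into the block before this visit. These segments are disjoint in time, so one lasts fewer than $D$ rounds. It starts in an $A$-part at the first station of its block and uses no feeder edge.

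If this segment ends in a $B$-part, then it crosses one copy from $A$ to $B$ in fewer than $D$ rounds. All copies carry the same graph sequence, so the event that this is possible has probability at most $p$.

Otherwise the segment uses $j\ge q-1\ge q/2$ highway edges. Fix the block and the starting time. There are at most $\binom Dj2^j$ choices for the times and directions of these steps. Between two consecutive highway steps the journey stays in one copy, which must be active at both times. These $j-1$ coincidences have joint probability $K^{-(j-1)}$. Since $2eD/(jK)\le4e/22<1/2$, the probability that such a segment exists is at most

$$K\sum_{j\ge q-1}\Big(\frac{2eD}{jK}\Big)^j\le4K2^{-q}.$$

Summing over the $k$ blocks and $H$ starting times completes the proof. ∎

### 4.5 Proof of Theorem 2

Take positive integers $k_1,\dots,k_m$ with $16k_{i-1}\le k_i^2$ for $i\ge2$. Put

$$E_0=1,\qquad E_i=k_1\cdots k_i,\qquad E=E_m,\qquad q=\lceil6\log_2(8E)\rceil,\qquad H=qE.$$

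Start with the path barrier of delay $qE_1$, and apply Lemma 7 with $k=k_2,\dots,k_m$ in turn. The final delay is $D=qE$.

Since $m\le E$ and $q\le2^{q/2}$, the failure probability is at most $88mqE^22^{-q}<1/2$. The inverse gaps satisfy

$$\gamma_i\le8\gamma_{i-1}+O(q^2k_iE_i),\qquad k_{i-1}E_{i-1}\le k_iE_i/16.$$

Hence $\gamma_m=O(q^2k_mE)$. All weights are at least $2^{-m}/(88qE_{m-1})$.

Lemma 6 now gives an i.i.d. sequence of unweighted graphs of maximum degree four, with

$$\text{condition number }O(q^2k_mE),\qquad n\le(Cq)^{m+1}E_{m-1}\prod_{i=1}^mE_i,\tag{8}$$

where $C$ is an absolute constant. By time reversal, the delay bound holds in both directions. So Lemma 5 applies with $D=qE$.

*Case 1.* Take $m=a$ and $k_{a-j}=16b^{2^j}$ for $0\le j<a$, where $b$ is an integer. Then $E_i=16^ib^{2^a-2^{a-i}}$. Choose the largest $b$ for which the bound on the condition number in (8) is at most $\chi$. This gives $b^{2^a}=\Theta_a(\chi/\log^2\chi)$, and so

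$$D=\Omega_a\big(\chi^{1-2^{-a}}/\log\chi\big).$$

Also $E_i=O_a(\chi^{1-2^{-i}})$. Thus (8) gives $n\le\chi^{a-2^{-a}+o(1)}\le\chi^a$.

*Case 2.* Let $E$ be a power of two. Take the numbers $16\cdot2^{2^j}$, $j=0,1,\dots$, as $k_m,k_{m-1},\dots$, until their product first reaches or exceeds $E$. Lower the last one so that the product equals $E$. Then $k_m\le32$ and $m=O(\log\log E)$.

The condition number in (8) is $O(E\log^2E)$, so we may take $E=\Theta(\chi/\log^2\chi)$. This gives $D=\Theta(\chi/\log\chi)$ and $n\le\chi^{O(\log\log\chi)}$.

*Case 3.* We randomize the rotating star of [4]. Let $r=\lfloor\chi/6\rfloor$, and take three sets $A$, $B$ and $\mathbb Z_r$ of $r$ nodes each. The state is a pair $(c,\sigma)\in\mathbb Z_r\times\{\pm1\}$, and the graph is the star with centre $c$. Its condition number is $3r$.

With probability $1/(4r)$ the next state is drawn uniformly. Otherwise it is $(c+\sigma,\sigma)$. Assumption 2 holds with $\tau=6r$. Reversing time amounts to changing the sign of $\sigma$, so Assumption 3 holds.

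From any state, the next $r$ centres are distinct with probability at least $3/4$. While they are distinct, journeys from $A$ reach only $A$ and the centres used so far. The same holds for $B$. Lemma 5 applies with $D=r$. ∎

## 5 Conclusion

Random changes allow acceleration on all reversible Markovian networks that have polynomial size and mix polynomially faster than $\chi$. Neither the size condition nor the mixing condition can be dropped. For independent graphs on at most $\chi^a$ nodes, the gain in the exponent is $2^{-a}$ up to a factor $O(a)$.

Several questions remain open. We have not determined $\alpha(a)$ exactly. Without a bound on $n$, a factor $\log\chi$ separates Theorem 2 from the upper bound of [4]. Without reversibility, Theorem 1 gives a gain only for much smaller mixing times. Finally, Algorithm 1 relays the gradients of all nodes, and our results do not say whether a gossip method sending one vector per edge can achieve the same rate.
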